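# Second-order minimax estimation of a splicing point in a cost distribution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper determines the first two terms of the minimax mean squared error for locating a splicing point, that is, a jump in an otherwise unknown density. The observations are i.i.d., and the jump lies inside a known interval on which the density is otherwise Hölder continuous. The jump size and both one-sided limits are bounded away from zero, and each side has smoothness $\beta>1/2$ at the jump. A local likelihood mean with kernel plug-in weights converges at rate $n$. Its mean squared error is $n^{-2}\{R+O(n^{-2\beta/(2\beta+1)})\}$, where $R$ is the optimal constant when the two limits are known. We prove that the second term cannot be removed, and we identify its exact minimax constant as the value of a Gaussian estimation problem. If $\beta$ is unknown within a bounded range $[1,\bar\beta]$, the second term is attainable with $n/\ln n$ in place of $n$, and this loss is unavoidable for $\beta<\bar\beta$.

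## 1. Introduction

Distributions of insurance losses, wages and other costs are often described by one model for the bulk and another for the upper range. When the two pieces are not forced to meet, the density jumps at the point $t_0$ where they are spliced, and $t_0$ can be estimated without specifying either piece.

Funke and Hirukawa (2025) do this by maximising the difference between two shifted gamma kernel estimates with smoothing parameter $b$. Their main result, Theorem 3.2, gives a normal limit under the normalisation $(n/b^{1/2})^{1/2}$. Their conditions imply $nb^{1/2}\to\infty$, so the rate falls short of $n$. They also note that their error expansion has no bias-variance trade-off from which a smoothing parameter could be chosen.

The aim of this paper is to find out how accurately $t_0$ can be estimated, beyond the rate and beyond the leading constant. Let $\theta=(f(t_0^-),f(t_0^+))$. Under the conditions of Section 3.1, the best mean squared error that can be guaranteed uniformly is
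$$
\frac1{n^2}\Big[R(\theta)+\{\Gamma(\theta)+o(1)\}\,n^{-2\beta/(2\beta+1)}\Big]. \tag{1}
$$
The constant $R(\theta)$ comes from a Poisson experiment, and $\Gamma(\theta)>0$ comes from a Gaussian one. The conditions cover the model of Funke and Hirukawa, with $\beta=4$, whenever $t_0$ is an interior point and both limits are positive. An explicit estimator attains the first term of (1) and the order of the second. Its second-order term has a bias-variance trade-off, which determines an optimal bandwidth.

Earlier work falls into three groups: (i) nonparametric rates, (ii) first-order efficiency and (iii) second-order theory for regular models.

For (i), the kernel estimators of Chu and Cheng (1996) and Couallier (1999) come within an arbitrarily small power of the rate $n$. The rate $n$ itself goes back to Chernoff and Rubin (1956), and Gayraud (2002) gives a nonparametric minimax treatment. As Goldenshluger et al. (2006) point out for white noise, extra smoothness does not improve the rate for a directly observed jump. Formula (1) shows where smoothness does matter.

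For (ii), Ibragimov and Has'minskii (1981, Chapter V) show that Bayes estimators of the type introduced by Pitman (1939) are efficient in parametric families with a jump. Dachian (2010) studies the limiting likelihood ratio. For a change in a sequence of observations, Ritov (1990) obtains efficiency with unknown distributions. The constant $R(\theta)$, the limit law and the idea of a plug-in posterior mean belong to this literature, and we do not claim them as new.

For (iii), Golubev and Härdle (2000) and Dalalyan et al. (2006) obtain second-order minimax results for partially linear models and for the shift of a smooth signal. We borrow their question. Their models have finite Fisher information and Gaussian first-order limits, and a jump has neither. To our knowledge, the second term of (1), its constant and the cost of adaptation have not previously been obtained for the location of a jump.

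Section 2 describes the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

We write $F_n$ for the empirical distribution function, $|\cdot|$ for the Euclidean norm and $d_W$ for the Wasserstein distance of order one. The set of infinitely differentiable functions with compact support in $\mathbb R\setminus\{0\}$ is $\mathcal D$. For $\vartheta=(\vartheta_-,\vartheta_+)$, the step function $\lambda_\vartheta(u)$ equals $\vartheta_-$ for $u<0$ and $\vartheta_+$ for $u\ge0$. Throughout, $\gamma=2\beta/(2\beta+1)$ and $w=(\ln n)^2$.

## 2. The proposal: an informal overview

### 2.1. Estimation of a splicing point

Suppose that $t_0$ lies in a known compact interval $I_0\subset(0,\infty)$. A pilot estimate is obtained from the diagnostic function
$$
\hat J(x)=\frac nw\{2F_n(x)-F_n(x-w/n)-F_n(x+w/n)\}.
$$
Let $\hat\tau$ be the smallest maximiser of $|\hat J(x)|$ among the multiples $x$ of $1/n$ with $[x-w/n,x+w/n]\subset I_0$.

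Near $\hat\tau$ the density is almost a step function. For trial heights $\vartheta_\pm>0$, define the local likelihood and its mean by
$$
\Lambda_\vartheta(x)=\Big(\frac{\vartheta_-}{\vartheta_+}\Big)^{nF_n(x)}e^{-n(\vartheta_--\vartheta_+)x},\qquad
\hat t_\vartheta=\frac{\int_{|x-\hat\tau|\le2w/n}x\Lambda_\vartheta(x)\,dx}{\int_{|x-\hat\tau|\le2w/n}\Lambda_\vartheta(x)\,dx}. \tag{2}
$$
If a coordinate of $\vartheta$ is not positive, put $\hat t_\vartheta=\hat\tau$.

The heights are estimated with a kernel $K\in\mathcal D$ supported in $(0,\infty)$:
$$
\hat\theta_{h,\pm}(x)=\frac1{nh}\sum_{i=1}^nK\Big(\pm\frac{X_i-x}h\Big). \tag{3}
$$
The proposed estimator is $\hat t:=\hat t_{\hat\theta_h(\hat\tau)}$. Since $K$ vanishes near zero, the heights and the location are estimated from separate observations once $n$ is large.

### 2.2. Recommended estimation procedure

1. Compute the pilot $\hat\tau$ on $I_0$.
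2. Compute (3) at $x=\hat\tau$ with $h\asymp n^{-1/(2\beta+1)}$. If $\beta$ is unknown, use the rule of Section 3.4.
3. Insert the two heights into (2).

The last step needs no optimisation, because $\Lambda_\vartheta$ is exponential between consecutive observations.

## 3. Large-sample properties of the splicing point estimator

### 3.1. Regularity conditions

Let $\mathcal P$ be the space of functions that coincide with a polynomial of degree less than $\beta$ on each of $(-\infty,0)$ and $(0,\infty)$. The two polynomials may differ. Let $\Theta=\{\theta\in(0,\infty)^2:\theta_-\ne\theta_+\}$.

**Assumption 3.1.** $X_1,\dots,X_n$ are i.i.d. with density $f$ on $\mathbb R_+$.

**Assumption 3.2.** For some $\beta>1/2$ and $L,M>0$, there is a point $t_0$ such that:

(i) $f\le M$, $[t_0-1/M,t_0+1/M]\subset I_0$, and $|f(x)-f(y)|\le M|x-y|^{1/2}$ for $x,y\in I_0$ on the same side of $t_0$;

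(ii) $\theta=\theta(f):=(f(t_0^-),f(t_0^+))$ belongs to $\Theta_M:=\{\theta\in[1/M,M]^2:|\theta_--\theta_+|\ge1/M\}$;

(iii) for some $p\in\mathcal P$, $|f(t_0+y)-p(y)|\le L|y|^\beta$ whenever $0<|y|\le1/M$.

The class of such densities is $\mathcal F=\mathcal F(\beta,L,M)$. Condition (iii) is a Taylor remainder condition of the kind used by Sacks and Ylvisaker (1978). Assumption 3.1 is maintained throughout.

**Assumption 3.3.** $\int K=1$, $\int u^jK(u)\,du=0$ for all integers $1\le j<\beta$, and $n^{-1/2}\le h\le n^{-\delta}$ for some $\delta>0$.

Funke and Hirukawa assume a bounded density of the form
$$
f(x)=g(x)+d_0\mathbf 1\{x<t_0\}, \tag{4}
$$
with $d_0\neq0$ and $g^{(3)}$ Lipschitz on $I_0$. If $t_0$ is interior and both limits are positive, this density belongs to $\mathcal F(4,L,M)$ for some $L$ and $M$. Unlike (4), Assumption 3.2 also allows the derivatives to jump.

### 3.2. Limit distribution and mean squared error

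Let $\Pi$ be a Poisson process on $\mathbb R$ with intensity $\lambda_\theta$. Put $N(u)=\Pi(0,u]$ for $u\ge0$ and $N(u)=-\Pi(u,0]$ for $u<0$. For $\vartheta$ near $\theta$, define
$$
Z_\vartheta(u)=\Big(\frac{\vartheta_-}{\vartheta_+}\Big)^{N(u)}e^{-(\vartheta_--\vartheta_+)u},\qquad
\zeta_\vartheta=\frac{\int uZ_\vartheta(u)\,du}{\int Z_\vartheta(u)\,du}.
$$
With $\nabla$ denoting the gradient in $\vartheta$ for fixed $\Pi$, let
$$
R(\theta)=E\zeta_\theta^2,\qquad Q_\theta(v)=E(v^\top\nabla\zeta_\theta)^2,\quad v\in\mathbb R^2.
$$
Lemma A.1 shows that both are finite and that $Q_\theta$ is positive definite. The *excess risk* of an estimator $T$ is
$$
\mathcal E_n(T,f)=n^2E_f(T-t_0)^2-R(\theta(f)).
$$

The first proposition evaluates this quantity for a broad family of height estimators. Call $\hat\theta(x)$ a *smooth plug-in* if
$$
\hat\theta(x)=G_n(S_1(x),\dots,S_J(x)),\qquad S_j(x)=\frac1{nh_j}\sum_{i=1}^n\psi_j\Big(\frac{X_i-x}{h_j}\Big),
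$$
where:

- $J=O(\ln n)$, and the $\psi_j$ come from a fixed finite subset of $\mathcal D$;
- the bandwidths are nonrandom, with $h_{\min}:=\min_j h_j\ge n^{-1/2}$ and $\max_j h_j\to0$;
- the nonrandom map $G_n$ is Lipschitz on bounded sets, both in the maximum norm, uniformly in $n$.

**Proposition 3.1.** *Let $\hat\theta$ be a smooth plug-in and $T=\hat t_{\hat\theta(\hat\tau)}$. There is a constant $C$ such that, for all large $n$ and all $f\in\mathcal F$,*
$$
\big|\mathcal E_n(T,f)-EQ_\theta(\hat\theta(t_0)-\theta)\big|\le r_n,\qquad
d_W\big(n(T-t_0),\zeta_\theta\big)\le CE|\hat\theta(t_0)-\theta|+r_n,
$$
*where*
$$
r_n=(\ln n)^C\big\{E|\hat\theta(t_0)-\theta|^3+(nh_{\min})^{-3/2}+n^{-\min(\beta,1)}\big\}.
$$

**Theorem 3.1.** *Under Assumptions 3.1–3.3, $n(\hat t-t_0)\to_d\zeta_\theta$. Uniformly on $\mathcal F$,*
$$
d_W\big(n(\hat t-t_0),\zeta_\theta\big)=O\big(h^\beta+(nh)^{-1/2}\big),\qquad
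\mathcal E_n(\hat t,f)=O\big(h^{2\beta}+(nh)^{-1}\big).
$$
*If $\beta$ is an integer and the fixed density $f$ has one-sided derivatives of order $\beta$ at $t_0$, then*
$$
n^2E(\hat t-t_0)^2=R(\theta)+\frac{V_0}{nh}+h^{2\beta}Q_\theta(B_0)+o\Big(\frac1{nh}+h^{2\beta}\Big), \tag{5}
$$
*where*
$$
V_0=\{\theta_-Q_\theta(1,0)+\theta_+Q_\theta(0,1)\}\int K^2,\qquad
B_0=\frac{\int u^\beta K(u)\,du}{\beta!}\big((-1)^\beta f^{(\beta)}(t_0^-),\,f^{(\beta)}(t_0^+)\big).
$$

**Remark 3.1.** If $B_0\ne0$, the two displayed second-order terms in (5) are minimised at
$$
h=\{V_0/(2\beta Q_\theta(B_0)n)\}^{1/(2\beta+1)}.
$$
For any $\beta>1/2$, a bandwidth of this order gives excess risk $O(n^{-\gamma})$.

### 3.3. Second-order minimaxity

Let $\mathcal T$ consist of the measurable functions $\varphi$ on $\mathbb R$ with $|\varphi(u)-p(u)|\le L|u|^\beta$, $u\neq0$, for some $p\in\mathcal P$. This $p=p_\varphi$ is unique, and we put $v(\varphi)=(p(0^-),p(0^+))$. Let $\mathcal T_0$ consist of those members of $\mathcal T$ that have compact support and are Lipschitz on each half-line.

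With $W$ a two-sided Brownian motion, consider the observation
$$
dY(u)=\varphi(u)\,du+\lambda_\theta(u)^{1/2}\,dW(u),\qquad u\in\mathbb R, \tag{6}
$$
and define
$$
\Gamma(\theta)=\inf_{\hat v}\sup_{\varphi\in\mathcal T}E_\varphi Q_\theta(\hat v(Y)-v(\varphi)).
$$
This constant depends only on $(\theta,\beta,L)$.

The lower bound uses the following densities. Fix $\theta\in\Theta$. Take a smooth function $0\le\kappa\le1$ supported inside $I_0$, equal to one on a neighbourhood of a nondegenerate compact interval $I_1$, and with $\max(\theta_-,\theta_+)\int\kappa\le1/2$. Take a smooth density $q\le1$ with compact support to the right of $I_0$. For $t\in I_1$, $\varphi\in\mathcal T_0$ and $n^{-1/2}\le h\to0$, put
$$
f_{t,\varphi}(x)=\kappa(x)\lambda_\theta(x-t)+h^\beta\varphi\Big(\frac{x-t}h\Big)+m(t)q(x), \tag{7}
$$
where $m(t)$ makes the integral one. The one-sided limits at $t$ are $\theta_\varphi:=\theta+h^\beta v(\varphi)$.

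On each side of $t$, the middle term of (7) has supremum $O(h^\beta)$ and $1/2$-Hölder constant $O(h^{\beta-1/2})$. Hence there is $M_0(\theta)$, not depending on $\varphi$, such that these densities belong to $\mathcal F(\beta,L,M)$ for $M\ge M_0(\theta)$ and all large $n$.

**Proposition 3.2.** *Draw $t$ uniformly from $I_1$ and then the sample from $f_{t,\varphi}$. Let $\|\cdot\|_\varphi$ be the $L^2$ norm under this joint law, and let $\bar{\mathcal E}_\varphi(T)$ be the average of $\mathcal E_n(T,f_{t,\varphi})$ over $t$. There is a constant $C$ such that, with $\epsilon_n=(\ln n)^Cn^{-\min(\beta,1)}$, every estimator $T$ satisfies $\bar{\mathcal E}_\varphi(T)\ge-\epsilon_n$ and*
$$
n\|T-\hat t_{\theta_\varphi}\|_\varphi\le\{\bar{\mathcal E}_\varphi(T)+\epsilon_n\}^{1/2}+\epsilon_n^{1/2}
$$
*for all large $n$.*

An estimator with small excess risk must therefore be close to the one that knows the true heights. This leads to the main theorem, in which infima are taken over all estimators.

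**Theorem 3.2.** *Let $\beta>1/2$ and $L>0$. The function $\Gamma$ is finite, positive and continuous on $\Theta$, and the following statements hold.*

*(i) For every sufficiently large $M$,*
$$
\lim_{n\to\infty}\ \inf_T\ \sup_{f\in\mathcal F(\beta,L,M)}\frac{n^2E_f(T-t_0)^2-R(\theta(f))}{\Gamma(\theta(f))\,n^{-2\beta/(2\beta+1)}}=1.
$$

*(ii) For every $\theta\in\Theta$, every $M\ge M_0(\theta)$ and every neighbourhood $O$ of $\theta$,*
$$
\liminf_{n\to\infty}\ \inf_T\ \sup_{f\in\mathcal F:\ \theta(f)\in O}n^\gamma\mathcal E_n(T,f)\ge\Gamma(\theta).
$$

*(iii) Let $\mathcal F_0$ consist of the members of $\mathcal F(4,L,M)$ that have the form (4) on $\mathbb R_+$, with the first four derivatives of $g$ bounded by $M$. For every sufficiently large $M$,*
$$
\inf_T\sup_{f\in\mathcal F_0}\mathcal E_n(T,f)\asymp n^{-8/9}.
$$

**Remark 3.2.** By Lemma A.3, the infeasible estimator $\hat t_\theta$ has excess risk $O(\epsilon_n)$. The second term of (1) is thus the price of not knowing the two heights. The restriction $\beta>1/2$ makes $\epsilon_n=o(n^{-\gamma})$.

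**Remark 3.3.** The explicit estimator $\hat t$ attains the optimal order in (i) and (iii). The exact constant in (i) is attained with a different plug-in, which depends on $(\beta,L,M)$ and comes from a least favourable prior in (6). We have no closed form for that prior or for $\Gamma$.

### 3.4. Unknown smoothness

Fix $\bar\beta>1$, and let $K$ satisfy the moment conditions of Assumption 3.3 for $\bar\beta$. Put $h_j=2^jn^{-1/3}$ for $0\le j\le J$, where $J$ is the largest index with $h_J\le n^{-1/(2\bar\beta+2)}$. Define
$$
\varrho_j(x)=6\|K\|_2\left\{\frac{(1+|\hat\theta_{h_0}(x)|)\ln n}{nh_j}\right\}^{1/2}.
$$
For each sign, start from $\hat\theta_{h_J,\pm}(x)$. For $j=J-1,\dots,0$ in turn, project the current value onto the interval with centre $\hat\theta_{h_j,\pm}(x)$ and radius $\varrho_j(x)$. Call the result $\tilde\theta(x)$, and set $\tilde t=\hat t_{\tilde\theta(\hat\tau)}$.

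This is a version of the method of Lepski (1990), and it uses none of $\beta$, $L$ or $M$. The lower bound below adapts the constrained risk argument of Lepski (1990) and Brown and Low (1996).

**Theorem 3.3.** *(i) For all $\beta\in[1,\bar\beta]$ and $L,M>0$,*
$$
\sup_{f\in\mathcal F(\beta,L,M)}|\mathcal E_n(\tilde t,f)|=O\{(\ln n/n)^\gamma\}.
$$

*(ii) Let $1\le\beta<\bar\beta$ and $L>0$, and let $M$ be sufficiently large. Suppose that $\sup_{f\in\mathcal F(\bar\beta,L,M)}\mathcal E_n(T,f)\le n^{-\gamma-\delta}$ for some $\delta>0$ and all large $n$. Then*
$$
\liminf_{n\to\infty}\,(n/\ln n)^\gamma\sup_{f\in\mathcal F(\beta,L,M)}\mathcal E_n(T,f)>0.
$$

**Remark 3.4.** The hypothesis of (ii) holds for every estimator that attains the optimal order on the smoother class up to a power of $\ln n$. The logarithm in (i) is therefore necessary for adaptation.

## 4. Conclusion

The leading term of the optimal mean squared error for a splicing point depends only on the two one-sided limits of the density. The next term is governed by how well those limits can be estimated, with the loss $Q_\theta$. This yields the exact second-order minimax risk, an optimal bandwidth and the cost of unknown smoothness. The results are asymptotic, and no simulation evidence is offered. They do not cover shrinking jumps, a vanishing one-sided limit or $\beta\le1/2$.

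## Appendix

### A.1 Additional notation

Positive constants $c$ and $C$ may change between occurrences, including in the exponents of $\ln n$ in $r_n$ and $\epsilon_n$. They do not depend on $n$ or on $f\in\mathcal F$, and $n$ is taken large. Put $\beta_1=\min(\beta,1)$.

The function $p$ in Assumption 3.2(iii) is uniformly bounded on $[-1/M,1/M]$, so its coefficients are uniformly bounded. Therefore
$$
|f(t_0+y)-\lambda_\theta(y)|\le C|y|^{\beta_1},\qquad0<|y|\le1/M. \tag{A1}
$$
We write $z_\vartheta=Z_\vartheta/\int Z_\vartheta$, and $\zeta_\vartheta^I$ for the mean of this density conditioned on an interval $I$.

### A.2 Proof of Proposition 3.1

Three lemmata are needed.

**Lemma A.1.** *There is $\delta_0\in(0,1/(2M))$ with the following property. For every $\theta\in\Theta_M$ there is a variable $H=H(\Pi)\ge1$ with $\Pr(H>x)\le Ce^{-cx}$ such that, for $|\vartheta-\theta|\le\delta_0$:*

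*(i) $\zeta_\vartheta$ and its first two derivatives in $\vartheta$ are bounded by $CH^3$, and $|\zeta^I_\vartheta-\zeta_\vartheta|\le Ce^{3H-cw}$ for every interval $I\supset[-w,w]$;*

*(ii) $E\zeta_\vartheta^2=R(\theta)+Q_\theta(\vartheta-\theta)+O(|\vartheta-\theta|^3)$, uniformly in $\theta$.*

*Moreover, $Q_\theta$ is positive definite, and both $Q_\theta$ and the law of $\nabla\zeta_\theta$ are continuous in $\theta\in\Theta$.*

**Proof.** *Part (i).* Since $\ln x<x-1$ for $x\ne1$, the function $E\ln Z_\theta(u)$ is a strictly negative multiple of $|u|$ on each half-line. By compactness, $E\ln Z_\vartheta(u)\le-3c|u|$ for $|\vartheta-\theta|\le\delta_0$ if $\delta_0$ is small.

For any fixed $c'>0$, the maximal inequality for exponential Poisson martingales shows that
$$
H_0=\sup_u\{|N(u)-EN(u)|-c'|u|\}
$$
has an exponential tail, uniformly on $\Theta_M$. Take $c'$ small and $H=C(1+H_0)$. Then
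$$
Z_\vartheta(u)\le e^{H-2c|u|},\qquad\int_0^1Z_\vartheta\ge e^{-H},\qquad|N(u)|\le C(H+|u|).
$$
Thus $z_\vartheta(u)\le e^{2H-2c|u|}$, and the same bound holds after conditioning on $I$. Splitting the integral at $|u|=2H/c$ bounds the $k$th absolute moment of either density by $C_kH^k$.

The first two derivatives of $\ln Z_\vartheta(u)$ in $\vartheta$ are $O(H+|u|)$. The first two derivatives of $\zeta_\vartheta$ are sums of joint cumulants, of order at most three, of these quantities and $u$ under $z_\vartheta$. This gives the first bound. The second follows from $\zeta_\vartheta-\zeta_\vartheta^I=\int_{I^c}(u-\zeta^I_\vartheta)z_\vartheta(u)\,du$.

*Part (ii).* Put $D=\zeta_\vartheta-\zeta_\theta$. Translating the configuration $\Pi$ by $u$ leaves $D$ unchanged, adds $u$ to $\zeta_\theta$, and turns $z_\theta(0)$ into $z_\theta(-u)$. The law of the translated process has density $Z_\theta(u)$ with respect to the law of $\Pi$. Since $z_\theta(0)\int Z_\theta=1$,
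$$
E(D\zeta_\theta)=\int E\{D\zeta_\theta z_\theta(0)Z_\theta(u)\}\,du
=E\Big\{D\int(\zeta_\theta+u)z_\theta(-u)\,du\Big\}=0.
$$
The moment bounds above justify Fubini's theorem. Hence $E\zeta_\vartheta^2=R(\theta)+ED^2$. By (i), $D=(\vartheta-\theta)^\top\nabla\zeta_\theta+O(H^3|\vartheta-\theta|^2)$, which proves (ii).

*Continuity.* Realise all the processes as $N(u)=N_1(u\lambda_\theta(u))$, where $N_1$ has unit rate. The strong law for $N_1$ gives an exponentially decaying bound on $Z_\theta$, locally uniformly in $\theta$. By dominated convergence, $\nabla\zeta_\theta$ is almost surely continuous in $\theta$. Its fourth moments are locally bounded, so $Q_\theta$ is continuous as well.

*Positive definiteness.* By reflection, assume $\theta_->\theta_+$. The coordinates $\rho=\ln(\vartheta_-/\vartheta_+)$ and $d=\vartheta_--\vartheta_+$ have a nonsingular Jacobian at $\theta$. With moments taken under $z_\theta$,
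$$
\partial_\rho\zeta=\operatorname{Cov}(u,N(u))>0,\qquad\partial_d\zeta=-\operatorname{Var}(u)<0.
$$
The covariance is positive because $N$ is nondecreasing and nonconstant. If $Q_\theta$ were singular, we would have $\operatorname{Cov}(u,N(u))=a\operatorname{Var}(u)$ almost surely for a constant $a>0$.

Delete the points of $\Pi$ in $(0,U]$ and insert $k$ independent uniform points in $(0,\eta)$, where $\eta<U$. The result has the law of $\Pi$ conditioned on an event of positive probability, so the identity still holds for it.

Let $\eta\to0$, then $k\to\infty$, then $U\to\infty$. In the second limit the negative half-line has relative weight $O(e^{-\rho k})$, and its contribution to the covariance is $O(ke^{-\rho k})$. What remains is the density proportional to
$$
\exp[-du+\rho\{N(u)-N(U)\}_+],\qquad u>0,
$$
with counting function $\{N(u)-N(U)\}_+$ up to an additive constant. The displayed function is at most $Z_\theta(u)$. Dominated convergence in the third limit gives covariance zero and variance $d^{-2}$, contradicting $a>0$. ∎

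**Lemma A.2.** *Uniformly on $\mathcal F$, $\Pr(|\hat\tau-t_0|>w/n)\le e^{-cw}$.*

**Proof.** By Bernstein's inequality, $|\hat J-E\hat J|\le1/(4M)$ at all $O(n)$ grid points, except with probability $Cne^{-cw}$. By Assumption 3.2(i), $E\hat J(x)=o(1)$ uniformly over grid points with $|x-t_0|>w/n$. At the grid point nearest to $t_0$, we have $|E\hat J|\ge1/M-o(1)$. The factor $Cn$ is absorbed because $w=(\ln n)^2$. ∎

For every $\vartheta$, the error $n|\hat t_\vartheta-t_0|$ is at most $3w$ when the pilot succeeds, and at most $Cn$ always. Together with Lemma A.1, this gives, for any event $A$,
$$
E\Big[\Big\{1+\sup_\vartheta n^2(\hat t_\vartheta-t_0)^2+\sup_{|\vartheta-\theta|\le\delta_0}\zeta_\vartheta^2\Big\}\mathbf 1_A\Big]\le Cw^6\Pr(A)+C/n. \tag{A2}
$$

**Lemma A.3.** *Let $B=[t_0-3w/n,t_0+3w/n]$. The unordered sample can be constructed jointly with $\Pi$, and with i.i.d. variables $X_1^\circ,\dots,X_n^\circ$ distributed as $X_1$ given $X_1\notin B$, so that:*

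*(i) the sample arises by replacing $X_1^\circ,\dots,X_\nu^\circ$ with points of $B$, where $E\nu\le Cw$ and $(\nu,\Pi)$ is independent of $(X_i^\circ)$;*

*(ii) outside an event of probability at most $\epsilon_n$, we have $|\hat\tau-t_0|\le w/n$, $H\le w$ and*
$$
\sup_{|\vartheta-\theta|\le\delta_0}|n(\hat t_\vartheta-t_0)-\zeta_\vartheta|\le1/n.
$$

*In particular, $|\mathcal E_n(\hat t_\theta,f)|\le\epsilon_n$.*

**Proof.** Let $p_B=\int_Bf$. Independently of $(X_i^\circ)$, draw $\nu$ from the binomial law with parameters $(n,p_B)$, and draw $\nu$ points from $f$ conditioned on $B$. The replacement in (i) then produces the correct law.

Rescale these points by $x\mapsto n(x-t_0)$. Their point process is within total variation distance $np_B^2\le Cw^2/n$ of a Poisson process on $[-3w,3w]$ with intensity $f(t_0+u/n)$. By (A1), replacing this intensity by $\lambda_\theta$ costs at most $Cw(w/n)^{\beta_1}$. Use a maximal coupling, and extend $\Pi$ independently outside $[-3w,3w]$.

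When the coupling and the pilot both succeed, $n(\hat t_\vartheta-t_0)=\zeta_\vartheta^I$ for an interval $I$ with $[-w,w]\subset I\subset[-3w,3w]$. For a small $c_1>0$, the event $H\le c_1w$ fails with probability at most $Ce^{-cw}$. On that event Lemma A.1(i) gives (ii). The final assertion follows from (ii) and (A2). ∎

#### A.2.1 Proof of Proposition 3.1

Let $S_j^\circ$ be $S_j(t_0)$ computed from $(X_i^\circ)$, and put $\theta^\circ=G_n(S^\circ)$. Then $\theta^\circ$ is independent of $\Pi$. The function $\psi_j((\cdot-t_0)/h_j)$ vanishes on $B$, so Lemma A.3(i) gives
$$
E|S_j(t_0)-S_j^\circ|\le Cw/n. \tag{A3}
$$

Let $|x-t_0|\le w/n$. For $u$ in the support of $\psi_j$, the number $x+h_ju-t_0$ has the sign of $u$. Also, $\psi_j'$ integrates to zero on each half-line. Hence, by (A1),
$$
|ES_j'(x)|=h_j^{-1}\Big|\int\psi_j'(u)\{f(x+h_ju)-\lambda_\theta(u)\}\,du\Big|\le Ch_j^{\beta_1-1}.
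$$
Moreover, $\operatorname{Var}S_j'(x)\le C/(nh_j^3)$. Integrating over $x$ yields
$$
E\sup_{|x-t_0|\le w/n}|S_j(x)-S_j(t_0)|\le Cw\{n^{-\beta_1}+(nh_j)^{-3/2}\}. \tag{A4}
$$

Bernstein's inequality gives $\max_j|S_j(t_0)|\le C$ with probability $1-O(1/n)$. By (A3), (A4) and Markov's inequality, the vectors $S(\hat\tau)$, $S(t_0)$ and $S^\circ$ all lie in a fixed bounded set outside probability $r_n$. We can therefore use the Lipschitz property of $G_n$.

Another application of Markov's inequality gives an event $A$, with $\Pr(A^c)\le r_n$, on which Lemma A.3(ii) holds and $\hat\theta(\hat\tau)$, $\hat\theta(t_0)$ and $\theta^\circ$ are all within $\delta_0$ of $\theta$. It also satisfies
$$
E\big[\{|\hat\theta(\hat\tau)-\theta^\circ|+|\hat\theta(t_0)-\theta^\circ|\}\mathbf 1_A\big]\le r_n. \tag{A5}
$$

Set $\vartheta=\theta^\circ$ if $|\theta^\circ-\theta|\le\delta_0$, and $\vartheta=\theta$ otherwise. On $A$,
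$$
|n(T-t_0)-\zeta_\vartheta|\le Cw^3|\hat\theta(\hat\tau)-\theta^\circ|+1/n,
$$
and both terms on the left are $O(w^3)$. With (A2) and (A5), this gives
$$
E|n(T-t_0)-\zeta_\vartheta|+\big|n^2E(T-t_0)^2-E\zeta_\vartheta^2\big|\le r_n.
$$

Since $\vartheta$ is independent of $\Pi$, Lemma A.1 applies conditionally on $\vartheta$. It gives
$$
E\zeta_\vartheta^2=R(\theta)+EQ_\theta(\vartheta-\theta)+O(E|\vartheta-\theta|^3),\qquad E|\zeta_\vartheta-\zeta_\theta|\le CE|\vartheta-\theta|.
$$
Finally, replacing $\vartheta$ by $\hat\theta(t_0)$ on the right-hand sides costs $O(r_n)$. On $A$ this follows from (A5). On $A^c$ it follows from $|x|^k\le1+|x|^3$ for $1\le k\le3$. ∎

### A.3 Proof of Theorem 3.1

The estimator (3) is a smooth plug-in. At $x=t_0$, the moment conditions on $K$ and Assumption 3.2(iii) give bias $O(h^\beta)$. The two variances are $\{\theta_\pm+o(1)\}(nh)^{-1}\int K^2$. The covariance is $O(1/n)$, because the two kernels have disjoint supports. The fourth central moments are $O((nh)^{-2})$. Thus
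$$
r_n\le(\ln n)^C\{h^{3\beta}+(nh)^{-3/2}+n^{-\beta_1}\}=o\{h^{2\beta}+(nh)^{-1}\}.
$$
Here we used $\beta_1>\gamma$ and $h^{2\beta}+(nh)^{-1}\ge n^{-\gamma}$. Proposition 3.1 now gives the uniform statements. Under the additional differentiability condition the bias is $h^\beta\{B_0+o(1)\}$, which gives (5). ∎

### A.4 Proof of Proposition 3.2

Let $t^*$ be the posterior mean of $t$. We first prove that
$$
n^2\|t^*-\hat t_{\theta_\varphi}\|_\varphi^2\le Cw^4/n. \tag{A6}
$$

*Step 1: the exact likelihood.* Put $d=\theta_--\theta_+$, $d_\varphi=\theta_{\varphi,-}-\theta_{\varphi,+}$ and
$$
\omega(y)=\ln\frac{\lambda_\theta(y)+h^\beta\varphi(y/h)}{\lambda_{\theta_\varphi}(y)}.
$$
Both one-sided limits of $\omega$ at zero vanish. Hence $\omega$ is Lipschitz, with $|\omega'(y)|\le Ch^{\beta-1}\mathbf 1\{|y|\le Ch\}$. Also, $m\ge1/4$ and $m'=-d$ on $I_1$.

Let $n_q$ be the number of observations in the support of $q$. For almost every $x\in I_1$, the likelihood at $x$ is proportional to $\Lambda_{\theta_\varphi}(x)e^{\xi(x)}$, where $\xi$ is absolutely continuous and
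$$
\frac{\xi'(x)}n=d_\varphi-\frac1n\sum_{i=1}^n\omega'(X_i-x)-\frac{d\,n_q}{n\,m(x)}.
$$
Under $f_{x,\varphi}$ this has mean zero, because
$$
\int\omega'(y-x)f_{x,\varphi}(y)\,dy=h^\beta\{\varphi(0^-)-\varphi(0^+)\}=d_\varphi-d.
$$

Now let $|x-t|\le3w/n$. Then $\int|f_{t,\varphi}-f_{x,\varphi}|\le Cw/n$. Under $f_{t,\varphi}$, the mean of $\xi'(x)/n$ is therefore $O\{(1+h^{\beta-1})w/n\}=O(n^{-1/2})$. Its variance is $O\{(1+h^{2\beta-1})/n\}=O(1/n)$. Consequently,
$$
\Xi:=\int_{x\in I_1,\ |x-t|\le3w/n}|\xi'(x)|\,dx\qquad\text{satisfies}\qquad\|\Xi\|_\varphi\le Cwn^{-1/2}.
$$

*Step 2: comparison of the means.* Let $\alpha$ be the posterior probability of $\{x:|x-\hat\tau|>2w/n\}$. By Lemma A.2,
$$
E\alpha=\Pr(|t-\hat\tau|>2w/n)\le e^{-cw}.
$$
Let $t^{**}$ be the posterior mean conditioned on the window $|x-\hat\tau|\le2w/n$, with $t^{**}=\hat\tau$ if $\alpha=1$. Then $|t^*-t^{**}|\le C\alpha$.

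Suppose that the pilot succeeds and that $t$ is more than $3w/n$ from the endpoints of $I_1$. The window then lies in $I_1$, and the oscillation of $\xi$ on it is at most $\Xi$. For $0\le s\le1$, consider the density on the window proportional to $\Lambda_{\theta_\varphi}e^{s\xi}$. The derivative of its mean in $s$ is $\operatorname{Cov}(x,\xi(x))$, which is at most $4w\Xi/n$ in absolute value. Hence $n|t^{**}-\hat t_{\theta_\varphi}|\le4w\Xi$.

The remaining event has probability $O(w/n)$, and $n|t^{**}-\hat t_{\theta_\varphi}|\le4w$ on it. This proves (A6).

*Step 3: conclusion.* Every estimator satisfies $\|T-t\|_\varphi^2=\|t^*-t\|_\varphi^2+\|T-t^*\|_\varphi^2$. Apply this to $T$ and to $\hat t_{\theta_\varphi}$, and subtract:
$$
n^2\|T-t^*\|_\varphi^2=\bar{\mathcal E}_\varphi(T)-\bar{\mathcal E}_\varphi(\hat t_{\theta_\varphi})+n^2\|\hat t_{\theta_\varphi}-t^*\|_\varphi^2\le\bar{\mathcal E}_\varphi(T)+\epsilon_n.
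$$
The inequality uses Lemma A.3 and (A6). The triangle inequality and (A6) complete the proof. ∎

### A.5 Proof of Theorem 3.2

Call a rule in (6) *regular* if it has the form $G(\int\psi\,dY)$, where $\psi$ is a finite vector of functions in $\mathcal D$, the map $G$ is Lipschitz, and
$$
G\Big(s+\int\psi p\Big)=G(s)+v(p)\qquad\text{for all }s\text{ and all }p\in\mathcal P. \tag{A7}
$$

**Lemma A.4.** *$\Gamma(\theta)$ equals the infimum of the maximal risks of regular rules. It also equals the supremum of the Bayes risks of finitely supported priors on $\mathcal T_0$. It is finite, positive and continuous in $\theta$.*

**Proof.** Let $\Gamma_0$ be the stated supremum, so that $\Gamma_0\le\Gamma$. A two-point prior with distinct values of $v$ gives $\Gamma_0>0$, because $Q_\theta$ is positive definite and the two laws are equivalent.

Give $\mathcal P$ the Euclidean norm of its coefficients. Choose a finite vector $\psi^{\rm I}$ from $\mathcal D$ such that $p\mapsto\int\psi^{\rm I}p$ is injective, and let $P$ be a linear left inverse. Then $P(\int\psi^{\rm I}dY)-p_\varphi$ is Gaussian, with a fixed covariance and a mean bounded uniformly on $\mathcal T$. In particular, $\Gamma<\infty$.

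It remains to construct regular rules with maximal risk arbitrarily close to $\Gamma_0$, and to prove continuity. Fix $\eta>0$.

*Step 1: bounded polynomial part.* Given $A>0$, choose $U$ so that $|p(u)|\le L|u|^\beta$ whenever $|p|\le A$ and $|u|\ge U$. Let $\mathcal K$ be the set of pairs $(\varphi,p_\varphi)$ with $\varphi\in\mathcal T$ vanishing outside $[-U,U]$ and $|p_\varphi|\le A$. This set is bounded, closed and convex in $L^2\times\mathcal P$, so it is weakly compact and metrisable. It contains the truncation to $[-U,U]$ of every $\varphi\in\mathcal T$ with $|p_\varphi|\le A$.

Every element of $\mathcal K$ is an $L^2$ limit of elements of $\mathcal T_0$ with the same $p$. To see this, approximate $\varphi$ by a compactly supported function that is smooth on each half-line and equals $p$ near zero. Then clip that function to the band $p(u)\pm L|u|^\beta$.

By separability, any prior $\pi$ on $\mathcal K$ can thus be approximated in probability, in $L^2\times\mathcal P$, by finitely supported priors on $\mathcal T_0$ with $|p|\le A$. Rules may be restricted to a fixed bounded set, and the total variation distance between two laws in (6) is at most $C\|\varphi_1-\varphi_2\|_2$. Hence the Bayes risk satisfies $\mathcal B(\pi)\le\Gamma_0$.

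Take functions $\psi_1,\psi_2,\dots\in\mathcal D$ forming an orthonormal basis of $L^2([-U,U],\lambda_\theta(u)\,du)$, with supports in $[-U,U]$. Let $\mathcal B_k(\pi)$ be the Bayes risk based on $\int\psi_j\,dY$, $j\le k$. It is an infimum of continuous functions of $\pi$, so it is upper semicontinuous on the compact set of priors. By martingale convergence, $\mathcal B_k(\pi)\downarrow\mathcal B(\pi)$. Compactness now gives $\max_\pi\mathcal B_k(\pi)\le\Gamma_0+\eta$ for some $k$.

Put $\psi^{\rm II}=(\psi_1,\dots,\psi_k)$. The observation $\int\psi^{\rm II}dY$ is normal with identity covariance, and its mean and the target range jointly over a compact set. For such a problem with positive definite quadratic loss, the minimax theorem (Wald 1950) states that a least favourable prior exists and that its posterior mean $G_0$ has maximal risk equal to its Bayes risk. Thus $G_0$ has risk at most $\Gamma_0+\eta$ on $\mathcal K$. It is bounded by $A$. It is Lipschitz, because its derivative is a posterior covariance of bounded variables.

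*Step 2: arbitrary polynomial part.* Let $W_0$ be an independent copy of the noise in (6). The processes $Y_1=Y+W_0/\eta$ and $Y_2=Y-\eta W_0$ are independent. With $\sigma^2=1+\eta^2$, define
$$
\tilde p=P\Big(\int\psi^{\rm I}dY_1\Big),\qquad
\hat v=v(\tilde p)+\sigma G_0\Big(\sigma^{-1}\Big\{\int\psi^{\rm II}dY_2-\int\psi^{\rm II}\tilde p\Big\}\Big).
$$
If $|p_\varphi-\tilde p|\le A$, the truncation of $(\varphi-\tilde p)/\sigma$ belongs to $\mathcal K$. Conditioning on $Y_1$ therefore bounds the risk of $\hat v$ by
$$
\sigma^2(\Gamma_0+\eta)+CE\big[|p_\varphi-\tilde p|^2\mathbf 1\{|p_\varphi-\tilde p|>A\}\big].
$$
For fixed $\eta$, the last term tends to zero as $A\to\infty$, uniformly on $\mathcal T$. Averaging $\hat v$ over $W_0$ does not increase its risk and produces a regular rule. Letting $\eta\to0$ proves both representations of $\Gamma$.

*Step 3: continuity.* By (A7), the maximal risk of a fixed regular rule is a supremum over a bounded set of Gaussian means. It is therefore continuous in $\theta$, and $\Gamma$ is upper semicontinuous. The Bayes risk of a fixed finite prior on $\mathcal T_0$ is also continuous in $\theta$, so $\Gamma$ is lower semicontinuous. ∎

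#### A.5.1 The upper bound

Let $h=n^{-1/(2\beta+1)}$, so that $h^{2\beta}=(nh)^{-1}=n^{-\gamma}$, and fix $\eta>0$. By Lemma A.4 and compactness, there are finitely many open sets $O_i\subset\Theta$ covering $\Theta_M$, and regular rules $(G_i,\psi^{(i)})$, such that rule $i$ has maximal risk at most $(1+\eta)\Gamma(\theta)$ for $\theta\in O_i$.

Take nonnegative bounded Lipschitz functions $\chi_i$, supported in $O_i$, that sum to one on $\Theta_M$. Let $S^{(i)}(x)$ be the vector of kernel statistics built from $\psi^{(i)}$ with bandwidth $h$. Define
$$
\hat\theta^{(i)}=h^\beta G_i(h^{-\beta}S^{(i)}),\qquad
\hat\theta=\hat\theta^{(1)}+\sum_i\chi_i(\hat\theta^{(1)})(\hat\theta^{(i)}-\hat\theta^{(1)}).
$$
This is a smooth plug-in.

With $p$ as in Assumption 3.2(iii), put $\varphi_n(u)=h^{-\beta}\{f(t_0+hu)-p(hu)\}$. Then $|\varphi_n(u)|\le L|u|^\beta$ on the supports of the $\psi^{(i)}$. By (A7),
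$$
h^{-\beta}\{\hat\theta^{(i)}(t_0)-\theta\}=G_i\Big(\int\psi^{(i)}\varphi_n+\xi_n^{(i)}\Big),
$$
where $\xi_n^{(i)}=h^{-\beta}\{S^{(i)}(t_0)-ES^{(i)}(t_0)\}$ has uniformly bounded fourth moments.

Take any sequence $f_n\in\mathcal F$. Pass to a subsequence along which $\theta(f_n)\to\theta$ and all the vectors $\int\psi^{(i)}\varphi_n$ converge. By Lindeberg's theorem, $\xi_n^{(i)}$ converges to the centred normal law with covariance $\int\psi^{(i)}\psi^{(i)\top}\lambda_\theta$, as in (6). Also, $\chi_i(\hat\theta^{(1)}(t_0))\to\chi_i(\theta)$ in probability. Convexity and uniform integrability give
$$
\limsup n^\gamma EQ_{\theta(f_n)}(\hat\theta(t_0)-\theta(f_n))\le\sum_i\chi_i(\theta)(1+\eta)\Gamma(\theta)=(1+\eta)\Gamma(\theta).
$$
The third absolute moment of $\hat\theta(t_0)-\theta(f_n)$ is $O(n^{-3\gamma/2})$, so $r_n=o(n^{-\gamma})$. Proposition 3.1 and the continuity of $\Gamma$ show that the upper limit in (i) is at most $1+\eta$. Since $\eta$ is arbitrary, it is at most one.

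#### A.5.2 The lower bound

Keep the same $h$. Fix $\theta\in\Theta$ and a prior with positive weights $\pi_j$ on $\varphi_1,\dots,\varphi_k\in\mathcal T_0$. For an arbitrary estimator $T$, define the statistics
$$
D=nh^{-\beta}(T-\hat t_\theta),\qquad D_j=nh^{-\beta}(\hat t_{\theta_{\varphi_j}}-\hat t_\theta).
$$
Since $\epsilon_n=o(n^{-\gamma})$, Proposition 3.2 gives
$$
\liminf\ \max_jn^\gamma\bar{\mathcal E}_{\varphi_j}(T)\ge\liminf\sum_j\pi_j\|D-D_j\|_{\varphi_j}^2. \tag{A8}
$$

Condition on $t$. Let $L_j$ be the likelihood ratio of the sample under $f_{t,\varphi_j}$ against $f_{t,0}$. The conditional value of the sum in (A8) is at least
$$
E_{f_{t,0}}\min_{y\in\mathbb R}\sum_j\pi_jL_j(y-D_j)^2. \tag{A9}
$$

We next find the joint limit of $(L_j,D_j)_j$ under $f_{t,0}$. The variables $(f_{t,\varphi_j}/f_{t,0})(X_1)-1$ are centred and uniformly $O(h^\beta)$. On the support of $q$ they are $O(h^{\beta+1})$. Their covariances, multiplied by $n$, tend to $\int\varphi_j\varphi_l/\lambda_\theta$. Expanding the logarithm and applying Lindeberg's theorem shows that $(L_j)$ converges in law to the vector $(L_j^\infty)$ of likelihood ratios of $\varphi_j$ against $0$ in (6).

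In the coupling of Lemma A.3, computing $\ln L_j$ from $(X_i^\circ)$ changes it by $O(\nu h^\beta)=o_p(1)$. Lemmata A.1 and A.3 also give $D_j=v(\varphi_j)^\top\nabla\zeta_\theta+o_p(1)$. The joint limit therefore exists, and in it $(L_j^\infty)$ is independent of $\nabla\zeta_\theta$.

The minimum in (A9) is a nonnegative continuous function of $(L_j,D_j)_j$. Put $\bar v=\sum_j\pi_jL_j^\infty v(\varphi_j)/\sum_j\pi_jL_j^\infty$. By the portmanteau theorem, the lower limit of (A9) is at least
$$
E\sum_j\pi_jL_j^\infty\big[\{v(\varphi_j)-\bar v\}^\top\nabla\zeta_\theta\big]^2
=E\sum_j\pi_jL_j^\infty Q_\theta(v(\varphi_j)-\bar v).
$$
This is the Bayes risk of the prior in (6). Fatou's lemma in $t$ gives the same lower bound for (A8).

Taking the supremum over priors and using Lemma A.4 proves (ii). Together with the continuity of $\Gamma$ and Section A.5.1, this proves (i).

The upper bound in (iii) is Theorem 3.1 with $\beta=4$ and $h=n^{-1/9}$. For the lower bound, use the uniform prior on $\{0,\varphi\}$, where $\varphi$ is smooth on all of $\mathbb R$ and compactly supported, with $\varphi(0)\ne0$ and $|\varphi^{(4)}|\le\min(L,1)$. Its Bayes risk is positive. The density (7) has the form (4) with
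$$
g(x)=\theta_++\{\kappa(x)-1\}\lambda_\theta(x-t)+h^4\varphi\{(x-t)/h\}+m(t)q(x).
$$
Since $\kappa=1$ near $I_1$, the first four derivatives of $g$ are bounded uniformly in $t$ and $n$. Both families therefore lie in $\mathcal F_0$ for large $M$, and the argument above applies. ∎

### A.6 Proof of Theorem 3.3

*Part (i).* Projection onto an interval is the median of the current value and the two endpoints. It is thus 1-Lipschitz in the maximum norm of these three numbers. It follows that $\tilde\theta$ is a smooth plug-in with $h_{\min}=n^{-1/3}$.

Work at $x=t_0$. By Bernstein's inequality, outside an event of probability $O(n^{-3})$ we have $|\theta|\le1+|\hat\theta_{h_0}|\le C$ and
$$
|\hat\theta_{h_j,\pm}-E\hat\theta_{h_j,\pm}|\le3\|K\|_2\{|\theta|\ln n/(nh_j)\}^{1/2}\le\varrho_j/2\qquad\text{for all }j.
$$

Let $j^*$ be the largest index with $h_{j^*}\le c(\ln n/n)^{1/(2\beta+1)}$. Then $0\le j^*<J$ for large $n$. If $c$ is small, the bias is at most $\varrho_j/2$ for every $j\le j^*$, so all these intervals contain $\theta_\pm$. After step $j^*$ the error is at most $2\varrho_{j^*}\le C(\ln n/n)^{\gamma/2}$, and the later projections cannot increase it.

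On the exceptional event, $|\tilde\theta_\pm|\le\max_j|\hat\theta_{h_j,\pm}|\le Cn^{1/3}$. Hence $E|\tilde\theta(t_0)-\theta|^k\le C(\ln n/n)^{k\gamma/2}$ for $k=2,3$. Since $(nh_{\min})^{-3/2}=1/n$, Proposition 3.1 proves (i).

*Part (ii).* Fix $\theta\in\Theta$ and $\varphi\in\mathcal T_0$ with $v(\varphi)\ne0$. Use (7) with $h=(c_0\ln n/n)^{1/(2\beta+1)}$, where $c_0>0$ is chosen below. Let $P_0$ and $P_\varphi$ be the joint laws in Proposition 3.2, and put
$$
D=nh^{-\beta}(T-\hat t_\theta),\qquad D_1=nh^{-\beta}(\hat t_{\theta_\varphi}-\hat t_\theta).
$$

The densities $f_{t,0}$ belong to $\mathcal F(\bar\beta,L,M)$. The hypothesis and Proposition 3.2 therefore give $\|D\|_0^2\le n^{-\delta'}$ for large $n$, where $\delta'=\min(\delta,1-\gamma)/2$. Also,
$$
E_0(dP_\varphi/dP_0)^2\le(1+Ch^{2\beta+1})^n\le n^{Cc_0}.
$$
Choose $c_0$ so that $Cc_0<\delta'$. The Cauchy–Schwarz inequality then gives $E_\varphi|D|\to0$.

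Under $P_\varphi$, Lemmata A.1 and A.3 show that $D_1$ converges in law to $v(\varphi)^\top\nabla\zeta_\theta$. Consequently,
$$
\liminf\|D-D_1\|_\varphi^2\ge Q_\theta(v(\varphi))>0.
$$
A second application of Proposition 3.2 yields $\liminf h^{-2\beta}\bar{\mathcal E}_\varphi(T)\ge Q_\theta(v(\varphi))$. Since $h^{2\beta}=(c_0\ln n/n)^\gamma$, this proves (ii). ∎
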